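\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\usepackage{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newcommand{\E}{{\sf E}}
\newcommand{\PP}{{\sf P}}
\newcommand{\Cov}{{\sf Cov}}
\newcommand{\vol}{{\sf vol}}
\newcommand{\R}{{\mathbb R}}
\newcommand{\X}{{\cal X}}
\newcommand{\OO}{{\cal O}}
\newcommand{\UU}{{\cal U}}
\newcommand{\T}{^{\intercal}}
\newcommand{\bh}{{\mathbf h}}
\newcommand{\bb}{{\mathbf b}}
\newcommand{\bq}{{\mathbf q}}
\newcommand{\wh}{\widehat}
\newcommand{\wt}{\widetilde}
\allowdisplaybreaks

\begin{document}

\title{Dimension Reduction and Regression Splines:\\ Optimal Pointwise Rates in Growing Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Dimension-reduced MARS fits a regression spline to a few estimated linear combinations of $p$ covariates. Its pointwise convergence theorem, due to Liu, Li and Xia, keeps $p$ fixed and assumes the order of the bias of the selected spline. In this paper we construct two spline procedures that are free of both restrictions. The error of the first is at most a constant times the smallest value of $(mp\log n/n)^{1/2}+\rho$ over all directions and grids, where $m$ counts the cells of the grid and $\rho$ is a deterministic approximation error. It needs no eigenvalue condition, no knowledge or smoothness of the design density, and only two moments of the noise. For a $d$-index model whose link has harmonic mean smoothness $q$, it adaptively attains $(p\log n/n)^{q/(2q+d)}$. We show that this is the exact pointwise minimax rate for $d<p\leq n^{1-\epsilon}$. For fixed $p$, the result supplies the upper bound left open by Serdyukova (2026). The second procedure applies when $q>1$ and the gradients span the index space. It attains the rate $n^{-q/(2q+d)}$, as if the directions were known, whenever $p=O(n^{1-2/(2q+d)})$, and no estimator does so for larger $p$.
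\end{abstract}

\section{Introduction}\label{sec1}

The accuracy of fully nonparametric regression falls quickly as covariates are added. A common remedy is the multiple-index model, in which the regression function $G$ depends on the $p$ covariates only through $d$ linear combinations. Their directions span the sufficient dimension reduction (SDR) space of the conditional mean. If this space were known, a link function of smoothness $q$ could be estimated at a point with error $n^{-q/(2q+d)}$, which we call the oracle rate. Estimation of the space has a large literature \citep[e.g.,][]{HJPS01,XTLZ02,DJS08}. Much less is known about the price that has to be paid for it when the target is the value $G(x)$.

\cite{LLX23} estimate the SDR space from the gradients of a multivariate adaptive regression spline \citep[MARS,][]{F91} and then run MARS on the projected covariates. Their Theorem 3 bounds the pointwise error of the resulting drMARS estimate of the link by
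\begin{equation}\label{old}
O_P\left((m/n)^{1/2}+\wh\rho(m)\right),
\end{equation}
where $m$ is the number of selected basis functions. Here $p$ is fixed, the expected outer product of the gradients has $d$ positive and distinct eigenvalues, and $\wh\rho(m)$ is an assumed order for the bias of the data-selected directions and basis. The oracle rate is conjectured in their Remark 5. Their Remark 2 indicates an extension of the first stage to growing $p$, which requires $p$ to be of smaller order than $n^{1/2}$.

For integrated squared loss, nearly optimal rates are available \citep[e.g.,][]{GL07,KLV21}, and in the high-dimensional bounds of \cite{AB13} and \cite{S23} the cost of the directions is an additive term. The pointwise problem is different. In Gaussian white noise of fixed dimension, the kernel selection rules of \cite{GL08,GL09} adapt to an unknown orientation at a logarithmic price. In random-design regression, \cite{LS14} show that the minimax rate is $(\log n/n)^{q/(2q+1)}$ when $d=1$ and $p=2$. They take the design density as known, and discuss its estimation separately. The closest work to ours is \cite{S26}, who proves the lower bound $(\log n/n)^{q/(2q+d)}$ for fixed $p$ and anisotropic links of harmonic mean smoothness $q$. That paper states that matching upper bounds are open for $d\geq2$.

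This paper has three results. First, we replace (\ref{old}) by an oracle inequality in which the bias is the deterministic approximation error of the best directions and grid. Second, we show that without an eigenvalue condition the pointwise minimax rate is
\[
(p\log n/n)^{q/(2q+d)},\qquad d<p\leq n^{1-\epsilon}.
\]
Thus the number of covariates enters as a factor rather than as an additive term. The upper bound also covers $p=d$, and it settles the question of \cite{S26} with an unknown design density. Third, under an eigenvalue condition, we show that the oracle rate is attainable if and only if $p=O(n^{1-2/(2q+d)})$. Our estimators fit piecewise polynomials to projected covariates, but they do not use the greedy search of MARS, and we make no claim about that algorithm.

Several of our tools come from other work. The first estimator compares candidates in pairs on the sets where they disagree \citep{DL01,B06}. It uses medians of means \citep{LM20} and the rule of \cite{L90}. The additional ingredient is a lower bound on the volume of these sets (Lemma \ref{le:2}). Its proof uses commuting finite differences where \cite{GL09} use commuting kernels, which is why the design density need not be known. The second estimator evaluates Taylor polynomials at independent estimates, as \cite{KL23} do for a known smooth functional. Our link is unknown, so we correct the link and the directions together, over a sequence of bandwidths. Treating an estimated index as a mismeasured covariate also underlies \cite{SUI24}, who obtain the rate $(\log n)^{-q/2}$ by deconvolution for a Gaussian single-index model with $p$ proportional to $n$.

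Section \ref{sec2} gives the first estimator, its oracle inequality and the minimax rate. Section \ref{sec3} gives the second estimator and the threshold for the oracle rate. Section \ref{sec4} concludes, and all proofs are in the appendix. We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ and $\|\cdot\|_F$ for the operator and Frobenius norms, and $\vol$ for Lebesgue measure. The set of $p\times k$ matrices with orthonormal columns is $\OO(p,k)$. The dimension $p$ may depend on $n$, while $d$ and all other parameters are fixed. Constants never depend on $n$ or $p$.

\section{Selection of SDR directions via splines}\label{sec2}

Let $G(x)=\E(Y|X=x)$, $x\in\R^p$. The multiple-index model is
\begin{equation}\label{model}
G(x)=G_0(B\T x),\qquad B\in\OO(p,d).
\end{equation}
For now we do not impose (\ref{model}), and $d\leq p$ is just the number of linear combinations that the estimator may use. We estimate $G$ on a given nonempty compact set $\X$, which may be a single point. Its closed $a$-neighborhood is denoted by $\X_a$. We fix $r,M>0$ with $\X_r\subset\{|x|\leq M\}$.

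Fix an integer $J\geq1$. In this section, polynomials have $d$ variables and total degree less than $J$. For $\bh\in(0,1]^d$, let
\[
Q(\bh)=\prod_{k=1}^d[-h_k,h_k],\qquad m(\bh)=(h_1\cdots h_d)^{-1}.
\]
A spline with cells $Q(\bh)$ on a bounded region has of order $m(\bh)$ basis functions. For $A\in\OO(p,d)$, the error of approximating $G$ on such cells is
\[
\rho(A,\bh)=\sup_{u\in A\T\X_r}\ \inf_{P}\ \sup\left\{|G(x)-P(A\T x)|:\ A\T x\in u+Q(\bh)\right\},
\]
where $P$ ranges over polynomials.

The estimator has three steps and three tuning constants $a_1,a_2,a_3$. Put $\tau=(p\log n/n)^{1/2}$, and let $K$ be the smallest odd integer with $K\geq a_1p\log n$. Halve the sample and divide each half into $K$ blocks of size $\lfloor n/(2K)\rfloor$. If this size is zero, the estimate is set to zero. Let ${\cal N}\subset\OO(p,d)$ be a smallest $n^{-4}$-net in the Frobenius norm.

\medskip
\noindent{\em Step 1: candidates.} Take $A\in{\cal N}$ and a vector $\bb$ whose entries are powers of two between $n^{-2}$ and $\min\{1,r/(8\sqrt d)\}$. Tile $\R^d$ by translates of $Q(\bb)$. Keep the cells that meet $A\T\X_{r/2}$, and cut each of them into $a_2^d$ congruent subcells by dividing every side into $a_2$ parts.

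For each cell and each block of the first half, choose a polynomial $P$ that minimizes the largest absolute subcell average of the residuals $Y_i-P(A\T X_i)$. Only observations with $|X_i|\leq M\sqrt p$ are used, and $P=0$ if a subcell is empty. Let $s$ be the pointwise median of the $K$ fits, truncated to $[-L,L]$, where $L$ bounds $|G|$. The candidate is $F(x)=s(A\T x)$, with domain
\[
{\cal D}_F=\{x:\ A\T x\in A\T\X_{r/2},\ |x|\leq M\sqrt p\}.
\]
Its roughness is
\[
{\sf osc}(F)=\sup\left|\sum_{j=0}^J(-1)^j\binom Jj s(u+jv)\right|,
\]
where the supremum is over $v\in Q(\bb)$ and $u$ such that $u,u+v,\ldots,u+Jv\in A\T\X_{r/2}$.

\medskip
\noindent{\em Step 2: comparison.} A level is a power of two $t\in[n^{-1/2},1]$. Let ${\cal F}_t$ consist of the candidates with ${\sf osc}(F)\leq t$ and $a_3\tau\,m(\bb)^{1/2}\leq t$. For $F_1,F_2\in{\cal F}_t$, put
\[
w(x)={\rm sign}\{F_1(x)-F_2(x)\}\,{\mathbb I}\left\{|F_1(x)-F_2(x)|\geq t,\ x\in{\cal D}_{F_1}\cap{\cal D}_{F_2}\right\}.
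\]
Let $\wh\mu_t(F_1,F_2)$ be the median, over the blocks of the second half, of the block averages of
\begin{equation}\label{score}
w(X_i)\left[Y_i-\{F_1(X_i)+F_2(X_i)\}/2\right].
\end{equation}
Let $\wt G_t$ maximize $\min_{F_2\in{\cal F}_t}\wh\mu_t(F_1,F_2)$ over $F_1\in{\cal F}_t$, with $\wt G_t=0$ if ${\cal F}_t$ is empty.

\medskip
\noindent{\em Step 3: choice of level.} Set $\wt G=\wt G_{\wh t}$, where $\wh t$ is the smallest level $t$ such that $\sup_{\X_{r/4}}|\wt G_t-\wt G_{t'}|\leq6\cdot4^Jt'$ for all levels $t'\geq t$.

\medskip
The following conditions suffice for the analysis of $\wt G$.

\begin{assumption}\label{ass:1}
(i) The pairs $(Y_i,X_i)$, $i=1,\ldots,n$, are i.i.d., $|G|\leq L$, and $\varepsilon_i=Y_i-G(X_i)$ satisfies $\E(\varepsilon_i^2|X_i)\leq\sigma^2$.

(ii) There is $c_0>0$ such that, for all $k\leq\min(2d,p)$, $V\in\OO(p,k)$ and Borel sets $E\subset V\T\X_r$,
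\[
\PP\left(V\T X\in E,\ |X|\leq M\sqrt p\right)\geq c_0\vol(E).
\]
\end{assumption}

\begin{remark}\label{re:1}
For fixed $p$, Assumption \ref{ass:1}(ii) holds as soon as the density of $X$ is bounded below on $\X_r$. For growing $p$, it holds for $N(0,I_p)$ with $\X$ a centered ball of any fixed radius.

It also holds, with $\X_r$ a small centered ball, for all centered log-concave laws whose covariance eigenvalues are bounded away from zero and infinity. Indeed, their projections of fixed dimension have densities that are uniformly bounded below near the origin and have a common exponential envelope \citep{LV07,KS16}. The envelope gives $\E[|X|^2{\mathbb I}(V\T X\in E)]\leq Cp\,\vol(E)$, so Markov's inequality applies for large $M$. This covers both simulation designs of \cite{LLX23}.
\end{remark}

\begin{theorem}\label{th:1}
Suppose that Assumption \ref{ass:1} holds, and let $\nu>0$. There are constants $a_1,a_2,a_3,C$, depending only on $d,J,L,\sigma,r,M,c_0,\nu$, such that with probability at least $1-Cn^{-\nu}$,
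\begin{equation}\label{oracle}
\sup_{x\in\X_{r/4}}\left|\wt G(x)-G(x)\right|\leq C\inf_{A\in\OO(p,d),\ \bh\in(0,1]^d}\left\{\left(\frac{m(\bh)\,p\log n}{n}\right)^{1/2}+\rho(A,\bh)\right\}.
\end{equation}
\end{theorem}

\begin{remark}\label{re:2}
The bound (\ref{oracle}) has the form of (\ref{old}), but nothing is assumed about the outcome of the selection. The SDR space need not be identifiable, and (\ref{model}) need not hold exactly. Theorem \ref{th:2}(ii) below implies that the factor $p\log n$ cannot be reduced.

This factor comes from the logarithm of the number of candidates. If $A$ is restricted to have at most $s_0$ nonzero rows and the mesh of the net is $(np)^{-4}$, the same proof gives (\ref{oracle}) with $s_0\log(np)$ in its place. In that case $p$ may exceed $n$.
\end{remark}

For $\bq=(q_1,\ldots,q_d)\in(0,\infty)^d$, put $\ell_k=\lceil q_k\rceil-1$. Let ${\cal H}(\bq,L)$ be the class of functions $g$ on $\R^d$ such that, for every $k$, $|\partial_k^jg|\leq L$ for $0\leq j\leq\ell_k$, and
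\[
|\partial_k^{\ell_k}g(u+ye_k)-\partial_k^{\ell_k}g(u)|\leq L|y|^{q_k-\ell_k}\qquad(u\in\R^d,\ y\in\R).
\]
Here $e_k$ is the $k$-th coordinate vector. Write
\[
q=d\Big/\sum_{k=1}^dq_k^{-1},\qquad \psi_n=(p\log n/n)^{q/(2q+d)}.
\]

\begin{theorem}\label{th:2}
(i) Suppose that Assumption \ref{ass:1} and (\ref{model}) hold, with $G_0\in{\cal H}(\bq,L)$ and $\sum_kq_k\leq J$. Then, with probability at least $1-Cn^{-\nu}$,
\[
\sup_{x\in\X_{r/4}}|\wt G(x)-G(x)|\leq C\psi_n.
\]

(ii) Let $\epsilon,\sigma,L>0$ and $d<p\leq n^{1-\epsilon}$. There is $c>0$ with the following property. For all large $n$ and every estimator $T_n$, there is a distribution with $X\sim N(0,I_p)$ and $\E(\varepsilon^2|X)=\sigma^2$, satisfying (\ref{model}) with $G_0\in{\cal H}(\bq,L)$, under which
\[
\PP\left(|T_n-G(0)|\geq c\psi_n\right)\geq1/4.
\]
\end{theorem}

\begin{remark}\label{re:3}
Thus $\psi_n$ is the minimax rate both at a point and uniformly on $\X$, and knowing the design law does not improve it. The estimator does not use $\bq$. If $G$ has only $d_0<d$ indices, taking $h_k=1$ in the other directions in (\ref{oracle}) gives the rate for $d_0$. So an upper bound on the structural dimension is enough.

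Since the error is at most $2L$ and $\nu$ is arbitrary, part (i) bounds every fixed moment of the error. For fixed $p$, it therefore matches the order in $n$ of the lower bounds in Theorems 1 and 2 of \cite{S26}, including the case $p=d$ with unequal $q_k$.
\end{remark}

\section{Bias-corrected dimension-reduced splines}\label{sec3}

We now ask what can be gained when the gradients determine the SDR space, as assumed by \cite{LLX23}. Let $q>1$, $\ell=\lceil q\rceil-1$ and $d<p\leq n^{1-\epsilon}$. Let ${\cal H}_\circ(q,L)$ be the isotropic H\"older class on $\R^d$. Its members satisfy $\|g^{(k)}\|\leq L$ for $0\leq k\leq\ell$ and $\|g^{(\ell)}(u)-g^{(\ell)}(v)\|\leq L|u-v|^{q-\ell}$, where $g^{(k)}$ is viewed as a $k$-linear form. We write $g'$ for the gradient.

Let $A\in\OO(p,d)$ be a preliminary estimate, let $(A,A_\perp)$ be an orthogonal matrix, and suppose that $\|A_\perp\T B\|\leq1/2$. Put
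\[
U_i=A\T X_i,\quad W_i=A_\perp\T X_i,\quad g(u)=G(Au),\quad \Delta=A_\perp\T B(A\T B)^{-1}.
\]
If $G_0\in{\cal H}_\circ(q,L)$, then $g\in{\cal H}_\circ(q,L)$, and (\ref{model}) becomes
\begin{equation}\label{repar}
G(x)=g(A\T x+\Delta\T A_\perp\T x),\qquad Y_i=g(U_i+\Delta\T W_i)+\varepsilon_i.
\end{equation}
A spline in $U_i$ alone ignores the shift $\Delta\T W_i$, which is typically at least of order $(p/n)^{1/2}$. We subtract an estimate of its effect from the response.

\medskip
\noindent{\em Pilot.} Compute $\wt G$ from half of the sample, with $J\geq dq$. Among the functions (\ref{model}) with link in ${\cal H}_\circ(q,L)$, choose $\check G=\check G_0(\check B\T\cdot)$ whose uniform distance to $\wt G$ on $\X_{r/4}$ is within $1/n$ of the infimum.

Given $A$, put $\gamma(u)=A\T\check G'(Au)$. Fix a power of two $r_0\leq r/(16\sqrt d)$, and let $\UU$ be the union of the dyadic cubes of side $r_0$ that meet $A\T\X_{r/16}$. Then $\UU\subset A\T\X_{r/8}$. For a power of two $h\leq r_0$, consider the functions on $\UU$ that are polynomials of degree at most $\ell$ on each dyadic cube of side $h$. Let $\Phi_h$ be an $L_2(du)$-orthonormal basis of this space, with each element supported on one cube.

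\medskip
\noindent{\em One update.} The inputs are a bandwidth $h$, a fresh subsample, and $\ell+1$ estimates $(\wh g_s,\wh\Delta_s)$, $s=0,\ldots,\ell$, computed from disjoint data. For the observations with $U_i\in\UU$, set
\[
\wh S_{s,i}=\wh\Delta_s\T W_i,\qquad \wh D_i=\sum_{k=1}^{\ell}\frac1{k!}\,\wh g_0^{(k)}(U_i)\left[\wh S_{1,i},\ldots,\wh S_{k,i}\right].
\]
The output $\wh g$ is the least squares fit of $Y_i-\wh D_i$ on $\Phi_h(U_i)$. The output $\wh\Delta$ is the matrix $\Theta$ in the least squares fit of
\[
Y_i-\wh D_i+\gamma(U_i)\T\wh S_{1,i}\qquad\mbox{by}\qquad \vartheta\T\Phi_h(U_i)+\gamma(U_i)\T\Theta\T W_i.
\]
A fit is set to zero if its Gram matrix is singular, and $\wh g=0$ outside $\UU$.

\medskip
\noindent{\em A tree of updates.} Fix a power of two $\kappa$ with $\kappa^2\geq2(\ell+1)$. In the tree ${\cal T}(A,h,N)$, a node at depth $j$ performs one update with bandwidth $h_j=\kappa^jh$ and $N_j=\lfloor\kappa^{-2j}N\rfloor$ fresh observations. Its inputs come from its $\ell+1$ children. The leaves are at the first depth with $h_j^q\geq h$; they use no data and return $(0,0)$. The tree uses at most $2N$ observations, and its output is that of the root.

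\medskip
\noindent{\em The estimate.} As in the structure-adaptive method of \cite{HJPS01}, we refine the directions in several rounds. Put $\epsilon_t=\epsilon(q-1)\{(1+q)/2\}^t/(4q+2d)$. Let $T$ be the first integer with $\epsilon_T\geq1$, and let $N=\lfloor n/(4T+8)\rfloor$. For a tuning constant $a_4$, let $h^{(t)}$ be the smallest power of two that is at least
\[
\max\left\{N^{-1/(2q+d)},\ a_4(p/N)^{1/2},\ n^{-\epsilon_t}\right\}.
\]
Start from $A=\check B$. For $t=0,\ldots,T-1$, run ${\cal T}(A,h^{(t)},N)$ on fresh data and replace $A$ by an orthonormal basis of the column space of $A+A_\perp\wh\Delta$. Finally run ${\cal T}(A,h^{(T)},N)$ twice on fresh data. With $\wh g$ from the first run and $\wh\Delta$ from the second, define
\[
\wh G(x)=\wh g(\wh B\T x),\qquad \wh B=A+A_\perp\wh\Delta.
\]

\begin{assumption}\label{ass:2}
(i) Model (\ref{model}) holds with $G_0\in{\cal H}_\circ(q,L)$, $q>1$ and $d<p\leq n^{1-\epsilon}$.

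(ii) There is $C_0>0$ such that, for $V$ as in Assumption \ref{ass:1}(ii), $V\T X$ has a density bounded by $C_0e^{-|z|/C_0}$ at $z$.

(iii) There is $\lambda>0$ such that $\max_{x\in\X}|v\T G_0'(B\T x)|\geq\lambda$ for all unit vectors $v\in\R^d$.
\end{assumption}

\begin{remark}\label{re:4}
Assumption \ref{ass:2}(ii) holds for the log-concave laws of Remark \ref{re:1}. Assumption \ref{ass:2}(iii) holds if the $d$-th eigenvalue of $\E[G'(X)G'(X)\T{\mathbb I}(X\in\X)]$ is at least $\lambda^2$; the eigenvalues need not be distinct. Suppose that $p$ is fixed, that the link is in ${\cal H}_\circ(q,L)$, and that the support of $X$ has a null boundary. Then Assumption 1(i), (ii) and (v) of \cite{LLX23} imply our assumptions for any sufficiently large compact $\X$ in the interior of the support.
\end{remark}

\begin{theorem}\label{th:3}
Let $p_*=n^{1-2/(2q+d)}$.

(i) Suppose that Assumptions \ref{ass:1} and \ref{ass:2} hold. For every $\alpha\in(0,1)$ there are constants $a_4$ and $C$ such that, for all large $n$,
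\[
\sup_{x\in\X}\PP\left(|\wh G(x)-G(x)|>C\left\{n^{-q/(2q+d)}+(p/n)^{q/2}\right\}\right)\leq\alpha,
\]
uniformly over the distributions satisfying the assumptions. If $p=o(p_*)$, then $\wh G(x)-G(x)=O_P(n^{-q/(2q+d)})$ for any fixed $a_4$.

(ii) Let $\X$ be the unit ball, $q>1$ and $d<p\leq n^{1-\epsilon}$. There are $c,\lambda_0>0$ with the following property. For $\lambda\leq\lambda_0$, all large $n$ and every estimator $T_n$, there is a distribution with $X\sim N(0,I_p)$ and $\E(\varepsilon^2|X)=\sigma^2$, satisfying Assumption \ref{ass:2}, under which
\[
\PP\left(|T_n-G(0)|\geq c\left[n^{-q/(2q+d)}+\left\{\frac{p}{n\log(e+p/p_*)}\right\}^{q/2}\right]\right)\geq\frac14.
\]
\end{theorem}

\begin{remark}\label{re:5}
Since $(p_*/n)^{q/2}=n^{-q/(2q+d)}$, the two parts show that the oracle rate is attainable if and only if $p=O(p_*)$. The threshold exceeds $n^{1/2}$ when $2q+d>4$. For example, it is $n^{2/3}$ when $q=d=2$. The conjecture in Remark 5 of \cite{LLX23} presupposes a sufficiently fast estimate of $B$, such as a root-$n$ consistent one. Here a preliminary error of the order of the bandwidth suffices. Above the threshold, our two bounds differ by the factor $\{\log(e+p/p_*)\}^{q/2}$, and we do not close this gap.
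\end{remark}

\section{Conclusion}\label{sec4}

We have obtained pointwise rates for splines on estimated directions without assuming anything about the bias of the selection. With no condition on the gradients, the unknown directions reduce the effective sample size from $n$ to $n/(p\log n)$, and this is exact. When the gradients span the SDR space, they do not affect the rate until $p$ reaches $n^{1-2/(2q+d)}$.

Some questions remain. The net in Section \ref{sec2} has size polynomial in $n$ for fixed $p$ but exponential in $p$. The method of Section \ref{sec3} needs only least squares after its pilot, so a cheaper pilot would make it practical. The evaluation points have bounded norm. This suffices for the link, since $G_0(u)=G(Bu)$, but it excludes points whose norm grows with $p$. Finally, the transition between Theorems \ref{th:2} and \ref{th:3} as $\lambda\to0$ is not determined here.

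\appendix
\section*{Appendix: Proofs of the theorems}
\setcounter{equation}{0}
\renewcommand{\theequation}{A.\arabic{equation}}

The positive constants $c$ and $C$ may change between occurrences, and $n$ is taken large. All $o(1)$ terms are uniform over the distributions considered. We often use Markov's inequality for polynomials: on a box, the derivative of a polynomial of bounded degree along a side of length $h$ is at most $C/h$ times its supremum. We also use the following form of the matrix Chernoff inequality \citep[Theorem 1.1]{T12}.

\begin{lemma}\label{le:1}
Let $\Lambda$ be a sum of independent positive semidefinite $k\times k$ matrices, each of norm at most $R$. If $\E\Lambda\succeq\mu I$, then $\PP(\lambda_{\min}(\Lambda)\leq\mu/2)\leq ke^{-\mu/(8R)}$. If $\E\Lambda\preceq\mu I$, then $\PP(\|\Lambda\|\geq2\mu)\leq ke^{-\mu/(3R)}$.
\end{lemma}

The difference of two candidates may depend on $2d$ linear combinations. The next lemma shows that, if it is large at one point, it is nevertheless large on a set with the volume of a $d$-dimensional cell.

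\begin{lemma}\label{le:2}
Let $d\leq k\leq2d$, $t>0$, and let ${\cal Z}\subset\R^k$ be the ball of radius $r/4$ about $z_0$. For $j=1,2$, let $A_j\in\OO(k,d)$ and $\bb_j\in(0,1]^d$. Let $s_j$ be a Borel function whose $J$-th differences, with step in $Q(\bb_j)$ and nodes in $A_j\T{\cal Z}$, are at most $t$ in absolute value. Put $f(z)=s_1(A_1\T z)-s_2(A_2\T z)$. There is $c_1=c_1(d,J,r)>0$ such that
\[
\vol\{z\in{\cal Z}:|f(z)|\geq t\}\leq\frac{c_1}{\max_jm(\bb_j)}\qquad\mbox{implies}\qquad|f(z_0)|\leq2\cdot4^Jt.
\]
\end{lemma}

\noindent{\bf Proof of Lemma \ref{le:2}}. The set $\{y\in\R^k:|y|\leq r/(8J),\ A_j\T y\in Q(\bb_j)\}$ has volume at least $c/m(\bb_j)$. Let $y_j$ be uniform on it, with $y_1$ and $y_2$ independent. The points $z_{ab}=z_0+ay_1+by_2$, $0\leq a,b\leq J$, lie in ${\cal Z}$. For $(a,b)\neq(0,0)$, the density of $z_{ab}$ is at most $\max_jm(\bb_j)/c$. If $(J+1)^2c_1<c$, a union bound shows that some realization has $|f(z_{ab})|<t$ for all $(a,b)\neq(0,0)$.

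For this realization consider
\[
\sum_{a,b=0}^J(-1)^{a+b}\binom Ja\binom Jb f(z_{ab}).
\]
Summing first over $a$ shows that $s_1$ contributes at most $2^Jt$ in absolute value. Summing first over $b$ shows the same for $s_2$. The terms with $(a,b)\neq(0,0)$ total at most $4^Jt$. Hence $|f(z_0)|\leq(2^{J+1}+4^J)t\leq2\cdot4^Jt$.\hfill$\Box$

\bigskip
\noindent{\bf Proof of Theorem \ref{th:1}}. There are at most $\exp(Cp\log n)$ triples consisting of a level and two candidates, with $C$ depending only on $d$. Choose $a_1$ so large that $e^{-K/8}$ times this number is at most $n^{-\nu-1}$. Choose the integer $a_2$ so large that a polynomial varies on each subcell by at most half of its supremum norm on the cell. Its supremum norm is then at most twice its largest absolute subcell average, wherever the points in the subcells lie. The constant $a_3$ is chosen below.

Fix $(A_0,\bh)$ such that $t_0=\tau m(\bh)^{1/2}+\rho(A_0,\bh)$ is at most twice the infimum in (\ref{oracle}). Since the error never exceeds $2L$, we may assume that $t_0$ is below a small constant. Then $p\leq n$, $m(\bh)\leq n$ and $h_k\geq1/n$.

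\medskip
\noindent{\em A good candidate.} Take $A_*\in{\cal N}$ within $n^{-4}$ of $A_0$. Every $u\in A_*\T\X_{r/2}$ lies in $A_0\T\X_r$. Thus there is a polynomial $P_u$ with $|G(x)-P_u(A_0\T x)|\leq t_0$ whenever $A_0\T x\in u+Q(\bh)$. On this box $P_u$ is bounded by $L+1$, and so it is $Cn$-Lipschitz. For $|x|\leq M\sqrt p$ we have $|(A_*-A_0)\T x|\leq Mn^{-7/2}$. Hence
\begin{equation}\label{A1}
|G(x)-P_u(A_*\T x)|\leq2t_0\quad\mbox{if }A_*\T x\in u+Q(\bh/2)\mbox{ and }|x|\leq M\sqrt p.
\end{equation}

Let $b_k$ be the largest power of two not exceeding $h_k\min\{1/(4J),r/(8\sqrt d)\}$, and let $F_*=s_*(A_*\T\cdot)$ be the candidate for $(A_*,\bb)$. Each of its cells lies in $A_*\T\X_r$ and in some box $u+Q(\bh/2)$ of (\ref{A1}). By Assumption \ref{ass:1}(ii), the expected number of observations used from one block in one subcell is at least $c/\{\tau^2m(\bh)\}\geq c/t_0^2$.

Fix a block and a cell. By Chebyshev's inequality, with probability at least $3/4$, each subcell receives at least half of its expected number and each subcell average of the $\varepsilon_i$ is at most $Ct_0$ in absolute value. The subcell averages of the residuals from $P_u$ are then $O(t_0)$, and so are those from the fitted polynomial. By the choice of $a_2$, the two polynomials differ by at most $Ct_0$ on the cell. By Hoeffding's inequality, this holds for a majority of the blocks except with probability $e^{-K/8}$.

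There are at most $Cn$ cells, and truncation to $[-L,L]$ cannot increase the distance to $G$. Therefore, with probability at least $1-Cn^{-\nu}$, we have $|F_*-G|\leq Ct_0$ on ${\cal D}_{F_*}$. Together with (\ref{A1}), this gives $|s_*-P_u|\leq Ct_0$ at all the nodes $u+jv$ in the definition of ${\sf osc}(F_*)$. The $J$-th differences of $P_u$ vanish, so ${\sf osc}(F_*)\leq Ct_0$. Consequently there is a level $t_*\leq Ct_0$, with $C$ now depending on $a_3$, such that
\begin{equation}\label{A2}
F_*\in{\cal F}_t\quad\mbox{and}\quad\sup_{{\cal D}_{F_*}}|F_*-G|\leq t/8\qquad\mbox{for all levels }t\geq t_*.
\end{equation}

\medskip
\noindent{\em The comparisons.} Condition on the first half of the sample. For $t\geq t_*$ and $F\in{\cal F}_t$, let $w$ be the weight of the pair $(F_*,F)$, and put $\pi(F)=\E|w(X)|$. By (\ref{A2}), the variable (\ref{score}) has mean
\[
\E[w(F_*-F)]/2+\E[w(G-F_*)]\geq3t\pi(F)/8.
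\]
Its variance is at most $(\sigma^2+4L^2)\pi(F)$. By the inequalities of Chebyshev and Hoeffding and the choice of $a_1$, with probability at least $1-n^{-\nu}$,
\begin{equation}\label{A3}
\wh\mu_t(F_*,F)\geq3t\pi(F)/8-C\tau\pi(F)^{1/2}\geq t\pi(F)/4-C_1\tau^2/t
\end{equation}
for all such $t$ and $F$. The constant $C_1$ does not depend on $a_3$.

By (\ref{A3}) and the definition of $\wt G_t$, we have $\wh\mu_t(\wt G_t,F_*)\geq-C_1\tau^2/t$. Since $\wh\mu_t$ is antisymmetric, (\ref{A3}) with $F=\wt G_t$ yields
\[
\pi(\wt G_t)\leq8C_1\tau^2/t^2.
\]

Let $V$ be an orthonormal basis of the joint span of the directions of $F_*$ and $\wt G_t$. Then $F_*(x)-\wt G_t(x)=f(V\T x)$ with $f$ of the form in Lemma \ref{le:2}. For $x\in\X_{r/4}$, the ball ${\cal Z}$ about $z_0=V\T x$ lies in $V\T\X_{r/2}$. By Assumption \ref{ass:1}(ii),
\[
\vol\{z\in{\cal Z}:|f(z)|\geq t\}\leq\pi(\wt G_t)/c_0\leq8C_1\tau^2/(c_0t^2).
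\]
Both candidates have roughness at most $t$ and satisfy $\tau^2/t^2\leq1/\{a_3^2m(\bb)\}$ for their own grids. With $a_3^2=8C_1/(c_0c_1)$, Lemma \ref{le:2} and (\ref{A2}) give
\[
\sup_{\X_{r/4}}|\wt G_t-G|\leq3\cdot4^Jt\qquad\mbox{for all levels }t\geq t_*.
\]
It follows that $\wh t\leq t_*$. Comparing $\wt G$ with $\wt G_{t_*}$ gives $\sup_{\X_{r/4}}|\wt G-G|\leq9\cdot4^Jt_*\leq Ct_0$.\hfill$\Box$

\bigskip
Both lower bounds come from one construction. As in deconvolution \citep{FT93}, it uses a perturbation with no low frequencies. Let $\varphi(u)=\E\cos(\zeta\T u)$, where $\zeta$ is uniform on $\{1\leq|\zeta_1|\leq2,\ |\zeta_k|\leq1\mbox{ for }2\leq k\leq d\}$. Then $|\varphi|\leq\varphi(0)=1$, and every derivative of $\varphi$ is bounded. For $\bh\in(0,1/2]^d$, $a_0\geq0$ and $b>0$ with $da_0+b\leq1/20$, put
\[
f(u)=a_0\sum_{k=1}^d\cos u_k,\qquad\phi(u)=b\,\varphi(u_1/h_1,\ldots,u_d/h_d),\qquad\Gamma=nb^2h_1\cdots h_d.
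\]
After rescaling $Y$ and $L$, we may take $\sigma=1$ in the lower bounds.

\begin{lemma}\label{le:3}
Let $p>d$. There is $c_2=c_2(d)>0$ with the following property. Suppose that either $\Gamma\leq c_2$, or for some $0<\theta\leq\delta\leq1/2$,
\begin{equation}\label{A4}
\Gamma e^{-\theta^2/(8h_1^2)}\leq c_2\qquad\mbox{and}\qquad1+\Gamma+na_0^2\delta^2\leq c_2\,p\log(\delta/\theta).
\end{equation}
Then for every estimator $T_n$ there is a distribution with $X\sim N(0,I_p)$ and $\E(\varepsilon^2|X)=1$, satisfying (\ref{model}) with $G_0=f+\phi$ or $G_0=f-\phi$, under which $\PP(|T_n-G(0)|\geq b)\geq1/4$.
\end{lemma}

\noindent{\bf Proof of Lemma \ref{le:3}}. For $v\in\R^{p-d}$ with $|v|\leq1/2$, let
\[
\beta_v=\left((1-|v|^2)^{1/2},0_{d-1}\T,v\T\right)\T,\qquad B_v=(\beta_v,e_2,\ldots,e_d).
\]
Write $f_v=f(B_v\T x)$ and $\phi_v=\phi(B_v\T x)$. Under (\ref{A4}), let ${\cal V}$ be a maximal $\theta$-separated subset of $\{|v|\leq\delta\}$, so that $|{\cal V}|\geq(\delta/\theta)^{p-d}$. If $\Gamma\leq c_2$, take ${\cal V}=\{0\}$ instead. We draw $v$ uniformly from ${\cal V}$ and test the sign in $G=f_v\pm\phi_v$.

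Under a reference law $P_0$, let $X\sim N(0,I_p)$ be independent of $Y$, and let $Y$ equal $-\sqrt2,0,\sqrt2$ with probabilities $1/4,1/2,1/4$. The functions $1,y,y^2-1$ are orthonormal. The density $1+yG(x)+(y^2-1)G(x)^2$ with respect to $P_0$ gives $Y$ conditional mean $G$ and conditional variance one. For $G=f_v\pm\phi_v$, it equals $\{\xi_v+(1\pm o_v)\}/2$, where
\[
\xi_v=1+2yf_v+2(y^2-1)(f_v^2+\phi_v^2),\qquad o_v=2y\phi_v+4(y^2-1)f_v\phi_v.
\]
Both $\xi_v$ and $1\pm o_v$ are densities, and $\xi_v\geq1/2$. The data can be generated by coin tossing from a sample ${\cal S}_1$ with density $\xi_v$ and an independent sample ${\cal S}_2$ with density $1\pm o_v$, each of size $n$. It suffices to show that the laws of $({\cal S}_1,{\cal S}_2)$ under the two signs are within $1/2$ in total variation, because $G(0)=f(0)\pm b$.

\medskip
\noindent{\em Inner products.} Each of $H=\phi$ and $H=f\phi$ has the form $\int e^{i\zeta\T u}H^\sharp(\zeta)d\zeta$. Here $|H^\sharp|\leq Cb\prod_kh_k$, and $H^\sharp$ vanishes unless $h_1|\zeta_1|\geq1/2$ and $h_k|\zeta_k|\leq3$ for all $k$. We have
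\[
\left|\E H(B_v\T X)H(B_{v'}\T X)\right|\leq\iint|H^\sharp(\zeta)H^\sharp(\zeta')|\,e^{-|B_v\zeta-B_{v'}\zeta'|^2/2}\,d\zeta\,d\zeta'.
\]
Since $\beta_v\T\beta_{v'}\geq0$,
\[
|B_v\zeta-B_{v'}\zeta'|^2\geq(|\zeta_1|-|\zeta_1'|)^2+\sum_{k\geq2}(\zeta_k-\zeta_k')^2+|\beta_v-\beta_{v'}|^2|\zeta_1\zeta_1'|.
\]
Integrating first over $\zeta'$ and then over $\zeta$ gives
\begin{equation}\label{A5}
n\,\E\phi_v^2\leq C\Gamma,\qquad n\left|\int o_vo_{v'}\,dP_0\right|\leq C\Gamma e^{-|v-v'|^2/(8h_1^2)}.
\end{equation}

\medskip
\noindent{\em The first sample.} The law of ${\cal S}_1$ and the posterior probabilities $\pi_v=\PP(v|{\cal S}_1)$ do not depend on the sign. By (\ref{A5}) and $\E(f_v-f_0)^2\leq Ca_0^2\delta^2$, we have $n\int(\xi_v-\xi_0)^2/\xi_0\,dP_0\leq C(\Gamma+na_0^2\delta^2)$. Thus, with integrals taken with respect to $P_0^n$, the Cauchy--Schwarz inequality gives
\begin{align*}
\E\sum_v\pi_v^2\leq\E\max_v\pi_v&=\frac1{|{\cal V}|}\int\max_v\xi_v^{\otimes n}\\
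&\leq\frac1{|{\cal V}|}\left(\sum_v\int\frac{(\xi_v^{\otimes n})^2}{\xi_0^{\otimes n}}\right)^{1/2}\leq|{\cal V}|^{-1/2}e^{C(\Gamma+na_0^2\delta^2)}.
\end{align*}

\medskip
\noindent{\em The second sample.} Given ${\cal S}_1$, the chi-square divergence of the law of ${\cal S}_2$ from $P_0^n$ is, for either sign,
\[
\chi^2=\sum_{v,v'}\pi_v\pi_{v'}\left(1+\int o_vo_{v'}\,dP_0\right)^n-1.
\]
If ${\cal V}=\{0\}$, this is at most $e^{Cc_2}-1$. Under (\ref{A4}), separating the terms with $v=v'$ gives
\[
\E\chi^2\leq e^{Cc_2}-1+(\theta/\delta)^{(p-d)/2}e^{C(\Gamma+na_0^2\delta^2)}.
\]
Since $p-d\geq p/(d+1)$, in both cases $\E\chi^2\leq1/4$ when $c_2$ is small. By the triangle inequality, the total variation distance between the two signs is at most $(\E\chi^2)^{1/2}\leq1/2$.\hfill$\Box$

\bigskip
\noindent{\bf Proof of Theorem \ref{th:2}}. (i) On a box $u+Q(\bh)$, let $I_k$ be Lagrange interpolation in the $k$-th variable at $\ell_k+1$ equally spaced nodes. These operators are bounded in the supremum norm, and $|G_0-I_kG_0|\leq Ch_k^{q_k}$ by Taylor's theorem. The polynomial $I_1\cdots I_dG_0$ has total degree less than $J$, and
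\[
G_0-I_1\cdots I_dG_0=\sum_{k=1}^dI_1\cdots I_{k-1}(G_0-I_kG_0).
\]
Hence $\rho(B,\bh)\leq C\sum_kh_k^{q_k}$. We may assume that $\psi_n\leq1$. For $h_k=\psi_n^{1/q_k}$ we have $\tau m(\bh)^{1/2}=\psi_n$, and Theorem \ref{th:1} applies.

(ii) In Lemma \ref{le:3}, take $a_0=0$, $b=a\psi_n$, $h_k=\psi_n^{1/q_k}$, $\delta=1/2$ and $\theta=h_1^{1/2}$. For a small constant $a$, we have $\pm\phi\in{\cal H}(\bq,L)$. Moreover $\Gamma=a^2p\log n$ and $h_1\leq n^{-c}$. Thus $\Gamma e^{-1/(8h_1)}\to0$ and $\log(\delta/\theta)\geq c\log n$, so (\ref{A4}) holds when $a$ is small.\hfill$\Box$

\bigskip
We turn to the estimator of Section \ref{sec3}. The symbol $\circ$ denotes the entrywise product.

\begin{lemma}\label{le:4}
If $Z_0,\ldots,Z_k$ are independent square integrable random vectors of the same length, then
\[
\|\Cov(Z_0\circ\cdots\circ Z_k)\|\leq\sum_{s=0}^k\|\Cov(Z_s)\|\prod_{s'\neq s}\max_i\E Z_{s',i}^2.
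\]
\end{lemma}

\noindent{\bf Proof of Lemma \ref{le:4}}. For independent $Z$ and $Z'$,
\[
\Cov(Z\circ Z')=\Cov(Z)\circ\E[Z'(Z')\T]+\Cov(Z')\circ[(\E Z)(\E Z)\T].
\]
For positive semidefinite matrices, the Schur product theorem gives $\Sigma\circ\Sigma'\preceq\|\Sigma\|\,(I\circ\Sigma')$. This proves the case $k=1$, and the general case follows by induction.\hfill$\Box$

\bigskip
In the next lemma, bars and $\Cov$ denote means and covariances conditional on all the covariates. We identify $\wh\Delta$ with the vector of its entries. By $\Cov(\wh g)$ we mean the covariance of the coefficients of $\wh g$ in the basis $\Phi_h$.

\begin{lemma}\label{le:5}
Suppose that Assumptions \ref{ass:1} and \ref{ass:2} hold, and fix $c_3>0$. There are constants $\eta,K_1,K_2>0$ with the following property. Let $A$ and $\gamma$ be nonrandom, $N\leq n$, and
\begin{equation}\label{A6}
h\leq n^{-c_3},\quad Nh^{2q+d}\geq1,\quad p\leq\eta^2Nh^2,\quad\|\Delta\|_F\leq\eta h,\quad\sup_{\UU}|\gamma-g'|\leq\eta.
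\end{equation}
Then, on an event of probability $1-o(1)$ determined by the covariates, the output of ${\cal T}(A,h,N)$ satisfies
\begin{equation}\label{A7}
\begin{aligned}
\|\bar\Delta-\Delta\|_F&\leq K_1h^q,&\qquad\|\Cov(\wh\Delta)\|&\leq K_1^2/N,\\
\sup_{\UU}|\bar g-g|&\leq K_2h^q,&\qquad\|\Cov(\wh g)\|&\leq K_2^2/N.
\end{aligned}
\end{equation}
\end{lemma}

\noindent{\bf Proof of Lemma \ref{le:5}}. We show by induction from the leaves that every node at depth $j$ satisfies (\ref{A7}) with $(h_j,N_j)$ in place of $(h,N)$. We shall take $K_1,K_2\geq1$ and
\[
\eta=\min\{\lambda/4,\ 1/(K_1K_2)\}.
\]
The constants $c$ and $C$ below do not depend on $\eta,K_1,K_2$. At every depth,
\begin{equation}\label{A8}
h_j\leq\kappa h^{1/q}\leq n^{-c},\qquad N_jh_j^{2q+d}\geq1/2,\qquad p\leq2\eta^2N_jh_j^2.
\end{equation}

Let $g_h$ be the piecewise Taylor polynomial of $g$ at the centers of the cubes of side $h$. The $k$-th derivatives of $g-g_h$ are $O(h^{q-k})$ for $0\leq k\leq\ell$. At a leaf, the first line of (\ref{A7}) holds because $\|\Delta\|_F\leq h\leq h_j^q$. The parent of the leaves has $\wh D_i=0$ whatever functions they return. We may therefore suppose that a leaf returns $g_{h_j}$, which satisfies the second line if $K_2\geq C$.

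Now fix a node that is not a leaf, and write $h,N$ for its $h_j,N_j$.

\medskip
\noindent{\em The design.} Define
\[
\omega_i=1+|W_i|/\sqrt p+\sum_\Theta|\Theta\T W_i|/\|\Theta\|_F,\qquad\Omega_i=\omega_i^{\ell+1},
\]
where $\Theta$ runs over the nonzero matrices among $\Delta,\bar\Delta_1-\Delta,\ldots,\bar\Delta_\ell-\Delta$. These matrices depend only on the covariates of the descendants, so they are independent of the covariates of this node. Let $\Psi_i$ stack $\Phi_h(U_i)$ and the entries of $W_i\gamma(U_i)\T$, with $\Psi_i=0$ if $U_i\notin\UU$. We claim that, with probability $1-o(1)$, at all nodes,
\begin{equation}\label{A9}
\sum_i\Psi_i\Psi_i\T\succeq cNI,\qquad\sum_i\Omega_i^2\Psi_i\Psi_i\T\preceq CNI,\qquad\sum_iW_iW_i\T\preceq CNI.
\end{equation}

We first check these bounds in expectation, given the covariates of the descendants. For $k\geq2$, the power $(|W_i|/\sqrt p)^k$ is at most the average of the absolute $k$-th powers of the coordinates of $W_i$. Also, $|\Theta\T W_i|/\|\Theta\|_F$ is at most the length of a projection of $W_i$ of dimension at most $d$. By Assumption \ref{ass:2}(ii), all moments of $\omega_i$ are bounded, and $\E[\Omega_i^2s(U_i)^2]\leq C\int s^2$ for every function $s$. With the Cauchy--Schwarz inequality, this gives the two upper bounds.

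For the lower bound, note that $g'(u)=A\T BG_0'(B\T Au)$ and $\|A_\perp\T B\|\leq\|\Delta\|=o(1)$. By Assumption \ref{ass:2}(iii), for each unit $v$ there is $x\in\X$ with $|v\T g'(A\T x)|\geq3\lambda/4$. By H\"older continuity of $g'$, we have $|v\T\gamma|\geq\lambda/4$ on a ball of fixed radius in $\UU$. Hence $\int_{\UU}\gamma\gamma\T\succeq cI$.

Given $\Theta\neq0$, apply Assumption \ref{ass:1}(ii) to $V=(A,A_\perp V_1)$, where $V_1$ is an orthonormal basis of the column space of $\Theta$. For almost every $u\in\UU$, the density of $V\T X$ is at least $c_0$ on a ball of radius $r/2$ in the fiber over $u$. The integral of the square of an affine function over such a ball is at least $c$ times its squared slope. So, for every $s$,
\[
\E\left[\{s(U_i)+\gamma(U_i)\T\Theta\T W_i\}^2{\mathbb I}(U_i\in\UU)\right]\geq c\int_{\UU}|\Theta\gamma(u)|^2du\geq c\|\Theta\|_F^2.
\]
The left side is also at least $c\int_{\UU}s^2-C\|\Theta\|_F^2$. Together these give $\E\Psi_i\Psi_i\T\succeq cI$.

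To pass to the sums, restrict each term to the event that the coordinates of $W_i$ and the ratios $|\Theta\T W_i|/\|\Theta\|_F$ in $\omega_i$ are at most $\log^2n$ in absolute value. This event fails with probability at most $Cpe^{-c\log^2n}$, so the expected terms change by $o(1)$. By (\ref{A8}), each restricted term has norm at most $(\log n)^C(p+h^{-d})\leq Nn^{-c}$. Lemma \ref{le:1} and a union bound over the $O(n)$ nodes and observations prove (\ref{A9}).

Testing the second bound in (\ref{A9}) with the indicator of a cube $Q$ of side $h$ gives
\begin{equation}\label{A10}
\sum_{i:\,U_i\in Q}\Omega_i^2\leq CNh^d.
\end{equation}
From now on we condition on all covariates, assume (\ref{A9}), and consider only indices with $U_i\in\UU$.

\medskip
\noindent{\em The regression errors.} Put $S_i=\Delta\T W_i$ and $D_i=\sum_{k=1}^\ell g^{(k)}(U_i)[S_i,\ldots,S_i]/k!$, and let
\[
\wh R_i=\wh D_i-\gamma(U_i)\T\wh S_{1,i},\qquad R_i=D_i-\gamma(U_i)\T S_i.
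\]
The responses in the two regressions are
\begin{equation}\label{A11}
Y_i-\wh R_i=g_h(U_i)+\gamma(U_i)\T\Delta\T W_i+e_i,\qquad Y_i-\wh D_i=g_h(U_i)+e_i^*,
\end{equation}
where
\begin{align*}
e_i&=\{g(U_i+S_i)-D_i-g_h(U_i)\}+(R_i-\wh R_i)+\varepsilon_i,\\
e_i^*&=e_i-\gamma(U_i)\T(\wh S_{1,i}-S_i).
\end{align*}
Since $|S_i|\leq\eta h\omega_i$, Taylor's theorem bounds the term in braces by $Ch^q\Omega_i$.

\medskip
\noindent{\em Means.} The induction hypothesis gives $|\bar S_{s,i}-S_i|\leq CK_1h^q\omega_i$. As $q>1$, it follows that $|\bar S_{s,i}|\leq2\eta h\omega_i$ for large $n$. Markov's inequality for the piecewise polynomial $\bar g_0-g_{\kappa h}$ gives $\|\bar g_0^{(k)}-g^{(k)}\|\leq CK_2h^{q-k}$ on $\UU$.

The children are conditionally independent, and each occurs at most once in every product in $\wh D_i$. Thus $\bar R_i$ is obtained from $\wh R_i$ by replacing every estimate by its mean. We compare it with $R_i$ in two steps. Replacing $\bar g_0^{(k)}$ by $g^{(k)}$ costs at most $CK_2h^{q-k}(2\eta h\omega_i)^k$. Then replacing the $\bar S_{s,i}$ by $S_i$ costs at most $C\eta K_1h^q\omega_i$ for $k=1$, because $|g'-\gamma|\leq\eta$. For $k\geq2$ it costs at most $CK_1h^q\omega_i(2\eta h\omega_i)^{k-1}$. Altogether $|\bar R_i-R_i|\leq C\eta(K_1+K_2)h^q\Omega_i$. By the choice of $\eta$,
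\begin{equation}\label{A12}
|\bar e_i|\leq Ch^q\Omega_i,\qquad|\bar e_i^*|\leq CK_1h^q\Omega_i.
\end{equation}

\medskip
\noindent{\em Covariances.} In coordinates, $\wh R_i$ is a sum of a bounded number of terms $\omega_i^kZ_{0,i}Z_{1,i}\cdots Z_{k,i}/k!$ with $1\leq k\leq\ell$. For $s\geq1$, $Z_{s,i}$ is a coordinate of $\wh S_{s,i}/(h\omega_i)$. For $k\geq2$, $Z_{0,i}$ is an entry of $h^k\wh g_0^{(k)}(U_i)$, and for $k=1$ it is an entry of $h(\wh g_0'-\gamma)(U_i)$.

For $s\geq1$, the induction hypothesis, (\ref{A8}) and (\ref{A9}) give
\[
\|\Cov(Z_s)\|\leq CK_1^2/h^2,\qquad\E Z_{s,i}^2\leq4\eta^2+CK_1^2p/(Nh^2)\leq CK_1^2\eta^2.
\]
On a cube of side $h$, a polynomial $P$ of degree at most $\ell$ satisfies $\sup\|h^kP^{(k)}\|^2\leq Ch^{-d}\int P^2$. With (\ref{A10}), this gives $\|\Cov(Z_0)\|\leq CK_2^2$. It also gives, for large $n$,
\[
\E Z_{0,i}^2\leq C\left\{\eta^2h^2+h^4+K_2^2h^{2q}+K_2^2/(Nh^d)\right\}\leq C\eta^2h^2.
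\]
By Lemma \ref{le:4}, $\|\Cov(Z_0\circ\cdots\circ Z_k)\|\leq C(\eta K_1K_2)^2\leq C$. The noise vector has covariance at most $\sigma^2I$, and the vector $(\gamma(U_i)\T\wh S_{1,i})_i$ has covariance at most $CK_1^2I$. Therefore
\begin{equation}\label{A13}
\Cov(e)\preceq C\,{\rm diag}(\Omega_i^2),\qquad\Cov(e^*)\preceq CK_1^2\,{\rm diag}(\Omega_i^2).
\end{equation}

\medskip
\noindent{\em The induction step.} Both fits are linear in the responses (\ref{A11}). By (\ref{A9}), (\ref{A12}) and (\ref{A13}),
\[
\|\bar\Delta-\Delta\|_F^2\leq\frac CN\sum_i\bar e_i^2\leq Ch^{2q},\qquad\|\Cov(\wh\Delta)\|\leq\frac CN,\qquad\|\Cov(\wh g)\|\leq\frac{CK_1^2}N.
\]
The fit $\wh g$ separates over the cubes. On each cube $Q$, (\ref{A9}), (\ref{A10}) and (\ref{A12}) give
\[
\sup_Q|\bar g-g_h|^2\leq\frac{C}{Nh^d}\sum_{i:\,U_i\in Q}(\bar e_i^*)^2\leq CK_1^2h^{2q}.
\]
So the node satisfies (\ref{A7}) with constants $C_*$ and $C_*K_1$, where $C_*\geq1$ does not depend on $K_1$ or $K_2$. Enlarging $C_*$ to cover the leaves, and taking $K_1=C_*$ and $K_2=C_*^2$, completes the induction.\hfill$\Box$

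\bigskip
\noindent{\bf Proof of Theorem \ref{th:3}}. (i) By Theorem \ref{th:2}(i), $\sup_{\X_{r/4}}|\check G-G|\leq C\psi_n$ with probability $1-o(1)$. We condition on such a pilot. On a segment of length $\psi_n^{1/q}$ centered at $x\in\X_{r/8}$, the Taylor polynomial of $\check G-G$ of degree $\ell$ is bounded by $C\psi_n$. Markov's inequality for polynomials gives
\begin{equation}\label{A14}
\sup_{\X_{r/8}}|\check G'-G'|\leq C\psi_n^{1-1/q}=o(n^{-\epsilon_0}).
\end{equation}
Let $\Pi=I-\check B\check B\T$, and take unit vectors $u,v$ with $u\T\Pi B=\|\Pi B\|v\T$. Since $\Pi\check G'=0$,
\[
\|\Pi B\|\,v\T G_0'(B\T x)=u\T\Pi\{G'(x)-\check G'(x)\}.
\]
Assumption \ref{ass:2}(iii) and (\ref{A14}) give $\|\Pi B\|=o(n^{-\epsilon_0})$. Hence $\|\Delta\|_F\leq\eta h^{(0)}$ for $A=\check B$.

Take $a_4\geq1/\eta$, and suppose that $\|\Delta\|_F\leq\eta h^{(t)}$ at the start of round $t$. The first four conditions in (\ref{A6}) then hold. For the last one, note that $\|A_\perp\T B\|$ and $\|A_\perp\T\check B\|$ are $o(1)$. If $u=A\T x$ with $x\in\X_{r/8}$, H\"older continuity of $G_0'$ and $\check G_0'$ gives $G'(Au)=G'(x)+o(1)$ and $\check G'(Au)=\check G'(x)+o(1)$. Thus $\sup_{\UU}|\gamma-g'|=o(1)$ by (\ref{A14}), and Lemma \ref{le:5} applies conditionally on the earlier rounds.

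For $t<T$, let $A^+$ and $\Delta^+$ be the matrices for the next round. Since $B=(A+A_\perp\Delta)A\T B$,
\[
(A_\perp^+)\T B=(A_\perp^+)\T A_\perp(\Delta-\wh\Delta)A\T B.
\]
So $\|\Delta^+\|_F\leq2\|\wh\Delta-\Delta\|_F$ whenever $\|\wh\Delta-\Delta\|_F\leq1/2$. By (\ref{A7}) and Chebyshev's inequality, the requirement $\|\Delta^+\|_F\leq\eta h^{(t+1)}$ fails with probability at most
\[
o(1)+C\,\frac{(h^{(t)})^{2q}+p/N}{(h^{(t+1)})^2}\leq o(1)+\frac{Cp}{Nh^2},\qquad h:=h^{(T)}.
\]
Here we used $(h^{(t)})^q=o(h^{(t+1)})$, which follows from $q>1$ and $q\epsilon_t>\epsilon_{t+1}$.

In the last round, put $u_x=A\T x+\Delta\T A_\perp\T x$, so that $G(x)=g(u_x)$ by (\ref{repar}). Conditionally on the covariates, (\ref{A7}) gives
\begin{align*}
\E|\wh B\T x-u_x|^2&\leq C(h^{2q}+1/N)\leq Ch^{2q},\\
\sup_{u\in\UU}\E|\wh g(u)-g(u)|^2&\leq C\{h^{2q}+1/(Nh^d)\}\leq Ch^{2q}.
\end{align*}
As $u_x=A\T x+o(1)$, we have $\wh B\T x\in\UU$ with probability $1-o(1)$. The estimates $\wh g$ and $\wh B$ are conditionally independent, and $g$ is Lipschitz. Summing the failure probabilities of the $T$ rounds, we obtain, for every $z>0$,
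\[
\PP\left(|\wh G(x)-G(x)|>zh^q\right)\leq\frac C{z^2}+\frac{Cp}{Nh^2}+o(1),
\]
with $C$ independent of $a_4$. Now $p/(Nh^2)\leq a_4^{-2}$ and $h\leq2\max\{N^{-1/(2q+d)},a_4(p/N)^{1/2}\}$. Taking $z$ and $a_4$ large proves the first statement. If $p=o(p_*)$, the bandwidths eventually do not depend on $a_4$ and $p/(Nh^2)\to0$, which proves the second.

(ii) In Lemma \ref{le:3}, take $h_1=\cdots=h_d=h\to0$ and $b=ah^q$, with small constants $a_0,a>0$. Then $f\pm\phi\in{\cal H}_\circ(q,L)$. We have $f'(e_k)=-a_0\sin(1)e_k$ and $\sup|\phi'|\to0$. Every unit vector in $\R^d$ has a coordinate of absolute value at least $d^{-1/2}$. Hence Assumption \ref{ass:2}(iii) holds with $\lambda_0=a_0/(2\sqrt d)$.

The choice $h=n^{-1/(2q+d)}$ gives $\Gamma=a^2\leq c_2$ and yields the first term of the bound. The second term is needed only when $p\geq p_*$. In that case take
\[
\delta=c_4(p/n)^{1/2},\qquad\theta=\delta/2,\qquad h=\delta\{16(2q+d)\log(e+p/p_*)\}^{-1/2},
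\]
with a small constant $c_4$. Then $\Gamma\leq a^2(p/p_*)^{q+d/2}$ and $e^{-\theta^2/(8h^2)}=(e+p/p_*)^{-q-d/2}$, so the first condition in (\ref{A4}) holds. Also $\Gamma+na_0^2\delta^2\leq2n\delta^2=2c_4^2p$ and $p\to\infty$, so the second holds when $c_4$ is small. The larger of the two resulting bounds is at least half their sum.\hfill$\Box$

\end{document}
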